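# Choosing a Cross-Monotonic Cost Sharing Method for the Spanning Tree Game Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A company that broadcasts to selfish users over a network must decide whom to serve and what to charge them. A *cost sharing method* divides the cost $C(Q)$ of every possible set $Q$ of receivers among the members of $Q$. The method is *cross-monotonic* if nobody's share rises when more receivers join. Moulin and Shenker [12] turn any such method into a budget balanced, group strategyproof mechanism: start with the set $U$ of all users, and keep dropping any user whose utility is below her current share.

In the *spanning tree game* [2], $C(Q)$ is the cost of a minimum spanning tree on $Q$ and the source. This game always has a cross-monotonic method [10, 13]. Jain and Vazirani [8] construct a whole family of them, and suggest that the company use its estimates of the users' utilities to choose one.

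In this paper we ask how hard this choice is when all cross-monotonic methods are allowed. Suppose the company knows every utility exactly. *Can it tell whether some cross-monotonic method would serve everybody?*

An obvious necessary condition is that the users can afford some allocation in the *core*, i.e., a division of $C(U)$ under which no coalition pays more than its own cost. For submodular costs this condition is also sufficient, since Sprumont [16] showed that every core allocation then extends to a cross-monotonic method. Solymosi [15] proves the corresponding statement for those assignment games that have such a method. Spanning tree games, however, need not be submodular; Koh and Sanità [11] characterize the ones that are.

The closest hardness results concern the core itself. Faigle, Kern, Fekete and Hochstättler [6] showed that testing membership in it is **coNP**-complete. Dvořák, Kakatelis and Knop [5] have recently extended this to nearly planar networks, and finding the most equitable core allocation is **NP**-hard as well [7].

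We show that our question is **EXPTIME**-complete. This holds even if the metric has only four distinct nonzero distances and the utilities are promised to form a core allocation. So the problem has no polynomial time algorithm, and this conclusion needs no complexity assumption. If all cost shares must be integers, the problem is **NEXPTIME**-complete.

The same proof applies to a question in Section 6 of [8]. Jain and Vazirani ask for the complexity of finding the largest and the smallest share of one user in a given coalition, over all cross-monotonic methods for the spanning tree game. They suspect **NP**-hardness. We show that deciding whether the largest share reaches a given value is **EXPTIME**-complete, already in the grand coalition. By contrast, the smallest share in the grand coalition has a simple formula. We leave open the smallest share in other coalitions. All our hardness results concern exact answers.

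In Section 3 we show that charging one user her stand-alone cost leaves the other users with a purely graph theoretic sharing problem. In Sections 4 and 5 we encode in this problem a Boolean formula of exponential size. Section 6 shows that cost shares give a fractional solution of the formula, and Section 7 shows that a solution gives cost shares. Finally, Section 8 treats the smallest share.

## 2. THE MODEL

We are given a set $U$ of users, a further node *root*, and a metric with rational distances on these nodes. For $Q\subseteq U$, let $C(Q)$ be the cost of a minimum spanning tree on $Q$ and the root. We write $K+v$ and $K-v$ for adding and deleting an element, and $[n]$ for $\{1,\dots,n\}$.

A *cost sharing method* $\xi$ assigns a share $\xi(Q,i)\ge 0$ to each $i\in Q\subseteq U$, so that $\sum_{i\in Q}\xi(Q,i)=C(Q)$. It is *cross-monotonic* if $\xi(Q,i)\ge\xi(Q',i)$ whenever $i\in Q\subseteq Q'$. Under such a method the users other than $i$ pay at most $C(U-i)$ in the grand coalition, so

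$$\xi(Q,i)\ \ge\ \xi(U,i)\ \ge\ C(U)-C(U-i). \tag{1}$$

Let $c_\theta(Q)$ be the number of components not containing the root in the graph that joins two nodes of $Q+root$ when their distance is at most $\theta$. Kruskal's algorithm gives

$$C(Q)=\int_0^\infty c_\theta(Q)\,d\theta. \tag{2}$$

Each of the following problems asks whether there is a cross-monotonic method $\xi$ with a further property.

1. **Full Service.** Given utilities $a_i$, require $\xi(U,i)\le a_i$ for all $i$. This says exactly that the Moulin–Shenker mechanism drops nobody.
2. **Extension.** Given a vector $a$, require $\xi(U,i)=a_i$ for all $i$.
3. **Maximum Share.** Given a user $t$ and a number $a_t$, require $\xi(U,t)\ge a_t$.

THEOREM 1. *Full Service, Extension and Maximum Share are* **EXPTIME**-*complete. If all shares must be integers, they are* **NEXPTIME**-*complete. Hardness holds when the nonzero distances take at most four values, all integers of size $O(|U|^2)$, when the given vector lies in the core, and, for Maximum Share, when $a_t=C(\{t\})$.*

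The upper bounds are immediate. Each problem is a linear system of exponential size, and an integral solution can be guessed and checked in exponential time. Hardness is proved in Sections 3–7. The time hierarchy theorem then gives the following.

COROLLARY 2. *None of the three problems has a polynomial time algorithm.*

## 3. THE BRIDGE GAME

Let $G\subseteq H$ be graphs on a vertex set $T$, and let $X,Y\subseteq T$. A *bridge* is a set $K\subseteq T$ that is connected in $H$ and meets both $X$ and $Y$. We call these data a *bridge game* if the union of any two bridges is connected in $H$.

For nonempty $K\subseteq T$, let $g(K)$ be the number of components of $G[K]$, minus one. A *scheme* $\eta$ divides $g(K)$ into nonnegative shares $\eta(K,v)$, $v\in K$, for each bridge $K$. It must satisfy $\eta(K,v)\ge\eta(K',v)$ for all bridges $K\subseteq K'$ and all $v\in K$.

LEMMA 3. *From a bridge game one can compute in polynomial time a metric as in Theorem 1, a user $t$, and a core allocation $a$ with $a_t=C(\{t\})$, such that:*

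1. *if some cross-monotonic method has $\xi(U,t)\ge a_t$, then there is a scheme;*
2. *if there is a scheme, then $a$ extends to a cross-monotonic method.*

*Both implications preserve integrality of the shares.*

PROOF. Add to $T$, $X$ and $Y$ a vertex $o$ that is adjacent to every vertex in both graphs. The new bridges contain $o$ and have $g=0$, so any scheme extends to them by zeros.

Now let $m=|T|$, $B=2m^2$ and $U=T+t$. The distances are:

- $2B$ on the edges of $G$;
- $2B+1$ on the other edges of $H$;
- $3B$ from the root to $X$, and from $t$ to $Y$;
- $4B$ for all other pairs.

All of these lie in $[2B,4B]$, so the triangle inequality holds. Let $a_t=4B$, and let $a_v=2B$ for $v\in T$.

For $Q\subseteq U$ and a component $K$ of $H[Q-t]$, put

$$\mu(K)=\mathbf 1[K\cap X=\emptyset]+\mathbf 1[K\cap Y=\emptyset\text{ or }t\notin Q].$$

We claim that

$$C(Q)=\sum_{i\in Q}a_i+\sum_K\bigl(g(K)+B\mu(K)\bigr). \tag{3}$$

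Apply (2). The thresholds below $3B$ contribute $2B$ for each user in $Q-t$, a further $g(K)+B$ for each $K$, and $3B$ if $t\in Q$. Now take a threshold in $[3B,4B)$. If $t\notin Q$, then $c_\theta(Q)$ counts the components $K$ that miss $X$. If $t\in Q$, it counts those that miss both $X$ and $Y$, plus one more unless some $K$ is a bridge. At most one $K$ is a bridge. Hence in both cases $c_\theta(Q)=\mathbf 1[t\in Q]+\sum_K(\mu(K)-1)$, and (3) follows.

The second sum in (3) is nonnegative, and it vanishes when $o,t\in Q$. So $a$ is in the core.

For the first implication, note that $\xi(Q,t)$ lies between $\xi(U,t)$ and $C(\{t\})$, so it equals $4B$ for all $Q\ni t$. For a bridge $K$ of the original game put $\eta(K,v)=\xi(K+t,v)-2B$. These numbers are monotone, and they sum to $g(K)$ by (3). They are nonnegative by (1), since $C(U)-C(U-v)=2B$ for $v\ne o,t$.

For the second implication, charge each $i\in Q$ the amount $a_i$, and divide the surcharge $g(K)+B\mu(K)$ within each component $K$. If $\mu(K)=0$, then $K$ is a bridge and we use $\eta$. Otherwise split the surcharge into integers that differ by at most one, by a rule depending only on $K$ and $\mu(K)$.

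When $Q$ grows, the pair $(K,\mu)$ of a user changes to a pair $(K',\mu')$ with $K\subseteq K'$ and $\mu'\le\mu$. Her surcharge does not rise if $\mu=0$, or if the pair is unchanged. Otherwise let $k=|K|$. If $\mu'=0$, her surcharge goes from at least $\lfloor B/k\rfloor\ge m$ to at most $g(K')\le m$. If $\mu'\ge1$, the average surcharge falls by at least $B/k\ge 1$ when $K'=K$, and by at least

$$\frac{B\mu}{k}-\frac{m+B\mu}{k+1}=\frac{B\mu-mk}{k(k+1)}\ge1$$

when $K'\neq K$. So her rounded surcharge does not rise either. □

## 4. DEPENDENCY FORMULAS

A *dependency formula* consists of a number $n\ge1$, variables, and clauses. Each variable $u$ has a *scope* $V(u)\subseteq[n]$. Each clause has one, two or three literals on distinct variables, and a *guard*, which is a partial assignment of bits to $[n]$. We also write the literals $u$ and $\neg u$ as "$u=1$" and "$u=0$".

A *solution* gives each variable $u$ a function $I_u:\{0,1\}^n\to\{0,1\}$ that depends only on the coordinates in $V(u)$. Every clause must hold at every point $\sigma\in\{0,1\}^n$ that extends its guard.

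These are the dependency quantified Boolean formulas in conjunctive normal form, with the universal literals of each clause moved into its guard. Deciding whether they have a solution is **NEXPTIME**-complete [14]. Clauses can be split in the usual way, using new variables of scope $[n]$. So we may assume throughout that *every clause with three literals has a positive one*.

Call the formula *Horn* if each clause has at most one positive literal. The guards remain arbitrary, unlike in the tractable class of [3]. The next lemma is a routine simulation.

LEMMA 4. *Deciding whether a Horn dependency formula has a solution is* **EXPTIME**-*hard.*

PROOF. Every language in **EXPTIME** is accepted by an alternating machine in polynomial space [4]. We may assume that the tape has $n$ binary cells, and that every nonhalting configuration has two successors.

A *location* $\omega$ is a state together with a head position. For each location take a variable $A_\omega$ of scope $[n]$. If the state is accepting, add the clause $(A_\omega)$.

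Let $\omega$ be a nonhalting location with the head at $j$, and let $b$ be a bit. For $k=1,2$, suppose that the $k$th transition on reading $b$ writes $b_k$ and leads to $\omega_k$. Take a new variable $h_k$ of scope $[n]-j$, and add $(\neg A_{\omega_k}\vee h_k)$ with guard $\sigma_j=b_k$. With guard $\sigma_j=b$, add $(\neg h_1\vee\neg h_2\vee A_\omega)$ if the state is universal, and both $(\neg h_1\vee A_\omega)$ and $(\neg h_2\vee A_\omega)$ if it is existential.

By induction, these clauses force $A_\omega$ to be true at $\sigma$ for every accepting configuration $(\omega,\sigma)$. Conversely, they are satisfied if $A_\omega$ is true exactly there, and $h_k$ takes the value of $A_{\omega_k}$ at the point obtained by setting bit $j$ to $b_k$.

Finally add $(\neg A_{\omega_0})$ for the initial location, guarded by the initial tape. There is now a solution iff the machine does not accept. Since **EXPTIME** is closed under complement, the lemma follows. □

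We transform a dependency formula $\Phi$ into a system $\Phi^*$ in three steps. The second is the familiar device for separating the occurrences of a variable [17].

1. Add a variable $z$ of empty scope, and append the literal $z$ to each clause with fewer than three literals.
2. Replace each variable $u$, including $z$, by a *ring* of at least three copies $u_i$ with the same scope. Join them cyclically by clauses $(u_i\vee\neg u_{i+1})$ with empty guards. Give each old occurrence of $u$ a separate copy, and keep one copy $z^*$ of $z$ spare.
3. Add a *special ring* $e_1,e_2,e_3$ of empty scope. Replace its clause $(e_1\vee\neg e_2)$ by the constraint
$$F^*:\quad\text{at least two of } e_1,\ \neg e_2,\ \neg z^* \text{ are true.}$$

A *constraint* is a clause or $F^*$. If $F$ belongs to a ring, its scope $V(F)$ is the scope of that ring; otherwise $V(F)=[n]$. Thus $V(u)\subseteq V(F)$ whenever $u$ occurs in $F$. The *own constraints* of a variable are the two constraints of its ring in which it occurs. The following properties are immediate.

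- **(N1)** Two constraints share at most one variable.
- **(N2)** Making all variables true satisfies every constraint except $F^*$.
- **(N3)** A solution of $\Phi$ gives one of $\Phi^*$, with the copies of $z$ false and $e_1,e_2,e_3$ true.

## 5. THE CONSTRUCTION

We build a bridge game from $\Phi^*$. Its graph has a left side for constraints and a right side for variables. A typical bridge runs down one side and back up the other, spelling out a point $\sigma$ on the way, and has one unit to divide. The identity of the payer will encode a truth value. The use of two parallel tracks that must avoid each other resembles Bienstock's reduction for induced paths [1].

**Vertices.** The *left* vertices are:

- a terminal $x$ and a marker $w$;
- *keys* $F^1,\dots,F^k$ for each constraint $F$ with $k$ literals;
- a cell $L_0$, containing a *symbol* $s_F$ for each constraint $F$;
- cells $L_j=\{\ell_j^0,\ell_j^1,\ell_j^*\}$ for $j\in[n]$.

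The *right* vertices are:

- a terminal $y$ and a marker $w'$;
- keys $u^0,u^1$ for each variable $u$;
- a cell $R_0$, containing a symbol $s_{u,E}$ for each occurrence of a variable $u$ in a constraint $E$;
- cells $R_j=\{r_j^0,r_j^1\}$ for $j\in[n]$.

There are two more vertices, the *probes* $p$ and $q$. The *head* of a side consists of its terminal, marker, keys and symbols. The vertices in cells with $j\ge1$ are *bit vertices*.

If the $i$th literal of $F$ is $u=b$, define

$$D(u,F)=\{u^b\},\qquad D(F,u)=\begin{cases}\{F^h:h\ne i\}&\text{if $F$ is a clause,}\\ \{F^i\}&\text{if }F=F^*.\end{cases}$$

These sets are nonempty.

**Edges of $G$.** Each cell is a clique, and consecutive cells on the same side are completely joined. For each $F$ there is a path $x,F^1,\dots,F^k$, whose last vertex is joined to all of $L_0$. For each $u$ there is a path $y,u^0,u^1$, whose last vertex is joined to all of $R_0$. Each marker is joined to the rest of its head.

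The probe $p$ is joined to the left head and to $w'$. The probe $q$ is joined to the right head and to $w$. The probes are joined to each other.

The edges between the two sides are the following.

- **(C1)** $\ell_j^b$ is joined to $r_j^{1-b}$, for $b\in\{0,1\}$.
- **(C2)** $s_{u,E}$ is joined to $\ell_j^*$ for every $j\in V(E)$, and to $\ell_j^{1-b}$ if the guard of $E$ sets bit $j$ to $b$.
- **(C3)** The keys and the symbol of $F$ are joined to $s_{u,E}$, unless $F=E$ or $F$ is an own constraint of $u$.
- **(C4)** The keys and the symbol of $F$ are joined to $u^0$ and $u^1$ if $u$ does not occur in $F$.
- **(C5)** $D(F,u)$ is completely joined to $D(u,F)$ if $u$ occurs in $F$.

Obtain $H$ from $G$ by completely joining $L_n$ to $R_n$. Let $X=\{x,p,q\}$ and $Y=\{y,p,q\}$.

Every bridge contains a probe or both terminals. Hence *any two bridges intersect or are joined by an edge of $G$*, and we have a bridge game of polynomial size.

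From now on, adjacency and components refer to $G$. If a bridge has several components, each of them meets one of the cliques $L_n$ and $R_n$. So there are exactly two, and $g=1$. Call such a bridge *split*. If $K\subseteq K'$ are both split, the two components of $K$ lie in different components of $K'$.

## 6. FROM COST SHARES TO SOLUTIONS

Fix a scheme $\eta$. The probes determine which side pays.

LEMMA 5. *Let $K$ be a split bridge whose components are a set $K_L$ of left vertices and a set $K_R$ of right vertices. If $K_R-w'$ is connected, then $K_L$ pays nothing in $K$. If $K_L-w$ is connected, then $K_R$ pays nothing in $K$.*

PROOF. We prove the first statement; the second is symmetric. The set $K_0=K-w'$ is a split bridge. So is $K_0+p$, whose components are $K_L+p$ and $K_R-w'$. Now $K_L+p$ is itself a bridge with $g=0$, so it pays nothing in $K_0+p$. Therefore $K_R-w'$ pays the whole unit in $K_0+p$, and hence also in $K_0$. Thus $K_L$ pays nothing in $K_0$, and so nothing in $K$. □

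A *left frame* for $F$ consists of $x$, $w$, $s_F$ and a nonempty subset of each of $L_1,\dots,L_n$. A *right frame* for $u$ consists of $y$, $w'$, a nonempty set of symbols $s_{u,E}$, and a nonempty subset of each of $R_1,\dots,R_n$. A left and a right frame are *compatible* if no edge joins them. In that case $u$ occurs in $F$ by (C3), the keys of $F$ have no neighbor in the right frame, and the keys of $u$ have no neighbor in the left frame. A frame is *usable* if it is compatible with some frame of the other side.

Let $\beta$ be a usable right frame for $u$. Consider the split bridges in which one component is $\beta\cup\{u^0,u^1\}$ and the other consists of left vertices. Such bridges exist, and they are closed under union. By Lemma 5, the right component pays the whole unit in each of them. So, by monotonicity, its shares are the same in all of them. Denote this probability distribution on $\beta\cup\{u^0,u^1\}$ by $\lambda_\beta$. In the same way, a usable left frame $\alpha$ for $F$ gives a distribution $\lambda_\alpha$ on $\alpha$ together with the keys of $F$.

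LEMMA 6. *Let $F$ have literals $u_1=b_1,\dots,u_k=b_k$. Let $\alpha$ be a left frame for $F$, and for each $i$ let $\beta_i$ be a right frame for $u_i$ compatible with $\alpha$. Then $\sum_i\lambda_{\beta_i}(u_i^{b_i})$ is at least 1 if $F$ is a clause, and at least 2 if $F=F^*$.*

PROOF. Fix $i$. Let $K$ consist of $\alpha$, $\beta_i$, the keys of $F$ outside $D(F,u_i)$, and $u_i^{1-b_i}$. Then $K$, $K\cup D(F,u_i)$ and $K+u_i^{b_i}$ are all split bridges. In the second, the left side pays according to $\lambda_\alpha$. In the third, the right side pays according to $\lambda_{\beta_i}$. The shares in $K$ are at least those in either superset, so

$$1\ \ge\ \bigl(1-\lambda_\alpha(D(F,u_i))\bigr)+\bigl(1-\lambda_{\beta_i}(u_i^{b_i})\bigr).$$

Summing over $i$ gives $\sum_i\lambda_{\beta_i}(u_i^{b_i})\ge k-\sum_i\lambda_\alpha(D(F,u_i))$. A key of $F$ lies in $k-1$ of the sets $D(F,u_i)$ if $F$ is a clause, and in one of the three if $F=F^*$. □

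So far, part of $\lambda_\beta$ might be paid by the frame itself. The rings rule this out.

LEMMA 7. *Every usable right frame $\beta$ for $u$ has $\lambda_\beta(u^0)+\lambda_\beta(u^1)=1$. Consequently, if $\beta\subseteq\beta'$ are usable right frames for $u$, then $\lambda_\beta$ and $\lambda_{\beta'}$ agree on $u^0$ and $u^1$.*

PROOF. Let $\tau$ be the set of bit vertices of $\beta$, and let $\rho$ be that of a compatible left frame. By (C2), $\rho$ contains no $\ell_j^*$ with $j\in V(u)$.

For each constraint $F$ of the ring of $u$, put $\alpha_F=\{x,w,s_F\}\cup\rho$. Put $\beta_u=\beta$. For every other variable $v$ occurring in these constraints, choose one of them, say $E$, that contains $v$, and put $\beta_v=\{y,w',s_{v,E}\}\cup\tau$. The constraints of this ring have scope $V(u)$ and empty guards. So $\alpha_F$ and $\beta_v$ are compatible whenever $v$ occurs in $F$.

Sum Lemma 6 around the ring. Each variable of the ring occurs once with each sign. For an ordinary ring with $h$ variables we get

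$$\sum_v\bigl(\lambda_{\beta_v}(v^0)+\lambda_{\beta_v}(v^1)\bigr)\ge h,$$

so each of the $h$ terms equals 1. For the special ring we get

$$\sum_{v\in\{e_1,e_2,e_3\}}\bigl(\lambda_{\beta_v}(v^0)+\lambda_{\beta_v}(v^1)\bigr)+\lambda_{\beta_{z^*}}\bigl((z^*)^0\bigr)\ge4, \tag{4}$$

so each of the four terms equals 1.

For the last statement, take a left frame compatible with $\beta'$, and hence with $\beta$. Monotonicity gives $\lambda_\beta\ge\lambda_{\beta'}$ on both keys, and the totals are equal. □

PROPOSITION 8. *If there is an integral scheme, then $\Phi$ has a solution. If $\Phi$ is Horn, any scheme suffices.*

PROOF. Let $u$ occur in $F$, and let $\sigma$ extend the guard of $F$. The frames

$$\alpha(F,\sigma)=\{x,w,s_F\}\cup\{\ell_j^{\sigma_j}:j\in[n]\},\qquad \beta(u,F,\sigma)=\{y,w',s_{u,F}\}\cup\{r_j^{\sigma_j}:j\in[n]\}$$

are compatible. Fix an own constraint $E$ of $u$, and define $f_u(\sigma)=\lambda_{\beta(u,E,\sigma)}(u^1)$ for all $\sigma$. We apply Lemma 7 twice.

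First, $\beta(u,F,\sigma)\cup\beta(u,E,\sigma)$ is compatible with $\alpha(E,\sigma)$. So $\lambda_{\beta(u,F,\sigma)}$ gives $f_u(\sigma)$ to $u^1$ and $1-f_u(\sigma)$ to $u^0$.

Second, let $\sigma$ and $\sigma'$ agree on $V(u)$. Then $\beta(u,E,\sigma)\cup\beta(u,E,\sigma')$ is compatible with the left frame for $E$ that uses $\ell_j^{\sigma_j}$ for $j\in V(u)$ and $\ell_j^*$ elsewhere. So $f_u$ depends only on the coordinates in $V(u)$.

Give the literals $u$ and $\neg u$ the values $f_u(\sigma)$ and $1-f_u(\sigma)$. By Lemma 6, the values in each clause sum to at least 1 wherever its guard holds. The ring clauses then force all copies of a variable to have the same function. Applying (4) with $\beta=\beta(e_1,F^*,\sigma)$ gives $f_{z^*}=0$. So we obtain functions for the variables of $\Phi$ that satisfy the same inequalities for the original clauses.

If $\eta$ is integral, these functions form a solution. If $\Phi$ is Horn, put $I_u=\lfloor f_u\rfloor$. Whenever all negative literals of a clause are false under $I$, they have value 0. The clause then has a positive literal of value 1, which is true under $I$. □

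## 7. FROM SOLUTIONS TO COST SHARES

Suppose $\Phi$ has a solution, and let $I$ be the solution of $\Phi^*$ given by (N3). In each split bridge $K$ we will let one vertex $\pi(K)$ pay the whole unit. We must handle all split bridges, including those that use the edges between the sides as shortcuts.

Call a split bridge $K$ *anchored* if both its components contain a symbol. Then one component, $K_L$, contains $K\cap L_0\neq\emptyset$, and the other, $K_R$, contains $K\cap R_0\ne\emptyset$. Either may contain vertices of both sides. The *live* keys of $K$ are the left keys in $K_L$ and the right keys in $K_R$.

If $K$ is not anchored, one of its components has no symbol. This component meets $L_n\cup R_n$, and bit vertices are adjacent only to bit vertices and symbols. So it consists of bit vertices, and the other component is a bridge. In this case we call no key live.

Let $K$ be anchored. A constraint or variable is *present* if it has a live key or a symbol in $K$, where $s_{u,E}$ counts as a symbol of $u$ only. At least one of each kind is present. By (C3) and (C4), every present variable occurs in every present constraint. So by (N1), only one constraint or only one variable is present. Call it the *center*; if both are unique, take the constraint. Finally, call $K$ *full* if it meets every cell.

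LEMMA 9. *If $K\subseteq K'$ are anchored, then both or neither are full. If $F^*$ is present in an anchored $K$, then $K$ is full.*

PROOF. We first show that an anchored $K$ is full iff it spans no edge of type (C2).

If $K$ is full, its vertices in left cells all lie in $K_L$, and those in right cells all lie in $K_R$. So it spans no such edge. Conversely, give the cells $L_j$ and $R_j$ level $j$, and give all other vertices level 0. Edges not of type (C2) change the level by at most one. Each component contains vertices of levels 0 and $n$, so it meets every level. A cell is a clique and meets at most one component. Hence $K$ meets both cells of every level.

For the first statement, a superset of a full set is full, and a subset of a set spanning no (C2) edge spans none.

For the second, let $s_{u,E}\in K$. By (C3), either $E=F^*$ or $u\in\{e_1,e_2\}$. In both cases $E$ belongs to the special ring, so its scope and guard are empty. Thus $s_{u,E}$ has no edge of type (C2). □

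**Truth values.** For anchored $K$ we assign values to all variables of the present constraints, so that these constraints are satisfied.

If $K$ is not full, make them all true. This works by Lemma 9 and (N2).

If $K$ is full, choose $\sigma$ with $r_j^{\sigma_j}\in K$ for all $j$, and use the values $I_v(\sigma)$. To justify this, take any $s_{u,E}\in K$. For $j\in V(E)$, (C2) shows that $K$ contains some $\ell_j^b$ with $b\in\{0,1\}$, and that $b$ agrees with the guard of $E$. By (C1), $K\cap R_j=\{r_j^b\}$. So $\sigma$ is unique on $V(E)$ and extends the guard of $E$. By (C3), each present constraint is $E$ or an own constraint of $u$. Its guard therefore holds at $\sigma$, and the scopes of its variables lie in $V(E)$. Hence the values satisfy the present constraints and do not depend on the choice of $\sigma$.

If $K\subseteq K'$ are anchored, the values assigned for $K$ agree with those assigned for $K'$. This follows from Lemma 9, since a choice of $\sigma$ for $K$ is also a choice for $K'$.

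**Chosen keys.** The *chosen* key of a present variable $u$ with value $b$ is $\kappa(u)=u^b$. The chosen key $\kappa(F)$ of a present constraint is its first key that lies in $D(F,u)$ for every $u$ whose literal in $F$ is false. Such a key exists. For a clause, the key with the index of a true literal qualifies, and in $F^*$ at most one literal is false. Thus, for present $F$ and $u$,

$$\kappa(F)\in D(F,u)\quad\text{or}\quad\kappa(u)\in D(u,F). \tag{5}$$

If both chosen keys are live, they are not adjacent. By (C5), exactly one alternative in (5) then holds.

**The order.** Fix a reference order on all vertices. If $K$ is not anchored, order it by the reference order. If $K$ is anchored with center $Z$, order it by the following classes, using the reference order within each class.

1. Live chosen keys $\kappa(Z')$ with $Z'\ne Z$ and $\kappa(Z)\notin D(Z,Z')$.
2. The key $\kappa(Z)$, if it is live.
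3. The other live chosen keys.
4. The other live keys.
5. All remaining vertices.

LEMMA 10. *Let $K$ be anchored.*

1. *If $K'\supseteq K$ is split, the order of $K$ is the restriction of the order of $K'$.*
2. *If all keys of some constraint or variable are live, the first vertex of $K$ is a live key on the same side as these keys.*

PROOF. Consider two live chosen keys on opposite sides. One of them belongs to the center. Inspection of classes 1–3 shows:

(†) *the key for which (5) holds comes first.*

For the first statement, $K'$ is anchored, and a key of $K$ is live, or live and chosen, in $K$ iff it is so in $K'$. If at least three constraints and variables in total are present in $K$, then $K$ and $K'$ have the same center, and the classes agree. Otherwise $K$ has at most two live chosen keys. These lie on opposite sides, and (†) orders them identically in $K$ and $K'$.

For the second statement, let all keys of $Z_1$ be live. Then $\kappa(Z_1)$ is live, so the first vertex is a live chosen key $\kappa(Z_2)$. Suppose it is on the opposite side. By (†) it lies in $D(Z_2,Z_1)$, so by (C5) it is adjacent to the live keys in $D(Z_1,Z_2)$. But these lie in the other component, a contradiction. □

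**The payer.** The two components of a split bridge $K$ cannot both be bridges, since two disjoint bridges are adjacent. If one component is a bridge, call the vertices of the other component *eligible*. Otherwise all vertices of $K$ are eligible. Let $\pi(K)$ be the first eligible vertex.

PROPOSITION 11. *Charging 1 to $\pi(K)$ in every split bridge $K$, and 0 everywhere else, gives an integral scheme.*

PROOF. Let $K\subseteq K'$ be bridges, with $K'$ split and $\pi(K')\in K$. We must show that $K$ is split and that $\pi(K)=\pi(K')$.

If $K$ were connected, the component of $K'$ containing it would be a bridge, and $\pi(K')$ would not be eligible. So $K$ is split. If a component of $K$ is a bridge, then so is the component of $K'$ containing it. Hence $\pi(K')$ is eligible in $K$.

The two orders agree on the eligible vertices of $K$. For anchored $K$ this follows from Lemma 10. Otherwise these vertices are bit vertices, and both orders use the reference order on them. It therefore suffices to show that $\pi(K)$ is eligible in $K'$.

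This is clear if a component of $K$ is a bridge, or if no component of $K'$ is one. In the remaining case, $K$ is anchored, contains no probe, and has $x$ and $y$ in different components. The terminals lie in different components of $K'$ too. So the component of $K'$ that is a bridge contains a probe.

Suppose this probe is $q$. Since $q$ is adjacent to $R_0$, it lies in $K'_R$, and the eligible set of $K'$ is $K'_L$. Moreover, $K_L$ contains no neighbor of $q$. So it avoids $w$ and the entire right head. In particular, it contains $x$ rather than $y$.

Take a shortest path in $K_L$ from $x$ to $L_0$. It avoids $w$, the probes and the right head, so it must pass through all keys of some constraint. These keys are live. By Lemma 10, $\pi(K)$ is a live left key. It lies in $K_L\subseteq K'_L$, as required.

If the probe is $p$, the same argument applies with the sides exchanged. □

PROOF OF THEOREM 1. Apply Lemma 3 to the bridge game of Section 5. Since $\sum_i a_i=C(U)$, Full Service and Extension coincide on the resulting instance. By Lemma 3, both are equivalent to Maximum Share and to the existence of a scheme. The same holds for the integral versions.

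By Propositions 8 and 11, an integral scheme exists iff $\Phi$ has a solution. This gives **NEXPTIME**-hardness for integral shares. If $\Phi$ is Horn, a scheme exists iff $\Phi$ has a solution. Lemma 4 then gives **EXPTIME**-hardness. □

The gap between the two halves of Theorem 1 has an analogue for multi-prover proofs. There, relaxing the provers' strategies to no-signaling ones, which are described by linear constraints, takes **NEXPTIME** to **EXPTIME** [9].

## 8. THE SMALLEST COST SHARE

For nondecreasing submodular costs, both extreme shares of a user have simple formulas [8, Proposition 9]. In the grand coalition of the spanning tree game, the formula for the smallest share survives, apart from a truncation at zero. The proof lets a user collect a fee wherever she is a cut vertex, an idea that also underlies Trudeau's cycle-complete solution [18].

PROPOSITION 12. *Over all cross-monotonic methods for a spanning tree game,*

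$$\min_\xi\ \xi(U,i)=\max\{0,\ C(U)-C(U-i)\}.$$

PROOF. The lower bound follows from (1) and nonnegativity. For the upper bound, fix $\theta$, and consider the graph on $U+root$ that joins nodes at distance at most $\theta$. Let $Z_0,\dots,Z_k$ be its components after deleting $i$, with the root in $Z_0$.

For a coalition $Q$ and each $h$, consider the subgraph induced on $(Z_h+i)\cap(Q+root)$. Charge 1 to each of its components that misses the root, split equally among the members, with the following exception when $h\ge1$. If the component of $i$ is $\{i\}$, charge it nothing. If it is larger, split its unit among the members other than $i$, and pay this unit to $i$.

The net charges sum to $c_\theta(Q)$. They do not rise as $Q$ grows, and only the charge to $i$ can be negative. In $U$, the charge to $i$ is one minus the number of sets $Z_h$ adjacent to $i$. This equals $c_\theta(U)-c_\theta(U-i)$.

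Integrating over $\theta$ gives, by (2), cross-monotonic shares under which $i$ pays $C(U)-C(U-i)$ in $U$. If this amount is nonnegative, all shares are nonnegative and we are done. Otherwise take a convex combination with any cross-monotonic method [8, 10], chosen so that $i$ pays 0 in $U$. By cross-monotonicity, her other shares are then nonnegative as well. □

We leave open the complexity of the smallest share in a proper coalition, where larger coalitions impose further lower bounds. Our reduction also gives no useful gap between yes and no instances. How well can the largest share be approximated in polynomial time?
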